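# How many observations does it take to diversify? An exact threshold for constrained minimum variance portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract** Strategy-specific eigenvector shrinkage uses a fixed number $n$ of observations to build portfolios whose true variance vanishes as the number $p$ of securities grows. We ask how small $n$ can be, and whether the answer depends on the strategy. Returns have $q$ pervasive factors whose realizations have a joint density. Specific returns have a bounded covariance matrix and are independent at lags greater than $m$. The $k$ linear constraints satisfy a full rank condition relative to the factor loadings. Put $\rho=\min(k,q)$ and $\nu=q-\rho$. With $q$ and $m$ known, the least sufficient sample size is $q+m+1+u^*$, where $u^*$ is the least integer $u\ge0$ such that
$$u\ge\nu\qquad\text{or}\qquad u(u+1)/2+\rho u>(m+1)\nu .$$
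From this sample size on, we construct portfolios with variance of order $1/p$ in probability. Below it, no portfolio rule has vanishing variance throughout the model class. In particular, constraints can substitute for observations.

**Keywords** portfolio optimization · James-Stein · high dimension low sample size · common idiosyncratic volatility · Ledermann bound

**Mathematics Subject Classification (2020)** 91G10 · 62H25 · 62C20

**JEL classification** C38 · G11

## 1 Introduction

In 1976, Stephen Ross [21] based a theory of asset prices on the observation that a large market contains almost riskless portfolios. An investor who knows the factor loadings can cancel factor risk and spread the remainder over many securities. An investor who estimates the loadings from a short history is in a worse position, since an optimizer turns the estimation errors into factor exposure.

Goldberg, Gurdogan and Kercheval [9] show that this handicap can be overcome in a one-factor market. Their James-Stein for eigenvectors (JSE) estimator shrinks the leading sample eigenvector toward the span of the investor's constraint vectors. The optimized portfolio has vanishing variance as the universe grows. Two observations suffice, regardless of the number of constraints.

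That guarantee uses more than the covariance structure of returns. It needs the cross-sectional average of squared specific returns to have the same limit on every date. This fails if specific volatilities move together, as they do in equity markets [12], and then JSE can fail too (Proposition 1). Independence across dates is also doubtful, for instance because of bid-ask bounce [20].

How many observations are needed if we assume only a bounded specific covariance matrix and a finite memory? We determine the exact number, and find that it depends on the strategy. Consider two factors and independent dates. A fully invested portfolio requires four observations. With a second constraint in general position, three suffice.

We make three contributions, under assumptions A1–A3 of Section 4.1 and with the number of factors and the memory known.

First, we extend JSE to several factors, common volatility and serial dependence. The extension needs only second moments. When an explicit counting condition holds, its variance has the best possible order, $1/p$.

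Second, we give a portfolio, computed by solving a few linear systems, that attains the same order from $2q-k+m+1$ observations when $k\le q$. This covers sample sizes at which the data's inner products do not determine the split between factor and specific variation. Hedging can therefore be easier than estimating the quantities on which shrinkage is based.

Third, we prove that the better of these two constructions uses the smallest possible sample. With one observation fewer, every rule fails in some model of the class, including rules that are nonlinear in the data.

Section 2 describes related work. Section 3 gives the two prescriptions, and Section 4 states the theorems. Examples are in Section 5, conclusions in Section 6, and proofs in Section 7.

## 2 Financial and statistical context

### 2.1 Eigenvector shrinkage with a fixed sample

Goldberg, Papanicolaou and Shkolnik [10] identified the component of eigenvector error that governs the variance of a minimum variance portfolio, and corrected it. Shkolnik [24] connected the correction to James-Stein estimation, and [9] treats several constraints. Gurdogan and Shkolnik [11] obtain vanishing variance with several factors, leaving the rate of convergence open; see also [25]. Recent work studies principal component error [4] and shrinkage when $n$ grows in proportion to $p$ [22]. The corrections in [9–11] use one noise level for the whole sample window.

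### 2.2 Factor analysis in short panels

When $n$ is fixed, consistent estimation of factor returns by principal components requires asymptotically constant and serially uncorrelated specific variation, as Bai [2] shows. Jones [15] and Fortin, Gagliardini and Scaillet [8] allow a separate noise level on each date by applying classical factor analysis to an $n\times n$ matrix. Our first prescription builds on this idea. We also use the fact that weighted cross-sectional averages are nearly free of specific noise, which underlies Pesaran [19] and Fan, Liao and Wang [7].

With one constraint, our second prescription is an instrumental variables estimate based on disjoint sets of dates. Jegadeesh et al. [14] use that device to estimate risk premia.

### 2.3 Counting conditions

Ledermann [16] compared parameters with equations to ask when an $n\times n$ covariance matrix determines its decomposition into a matrix of rank $q$ and a diagonal matrix. Anderson and Rubin [1] gave a sufficient condition. Shapiro [23] proved generic local uniqueness, and Bekker and ten Berge [3] proved generic global uniqueness when $(n-q)^2>n+q$. Wilson and Worcester [27] found nonuniqueness in a case of equality. See [26] for a recent account.

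Our quadratic inequality reduces to Ledermann's when $\rho=m=0$, and our dimension counts belong to this tradition. Identification alone does not answer the portfolio question, however, because one portfolio may hedge many indistinguishable models. That possibility is the source of the other branch of our threshold.

### 2.4 The value of constraints

Jagannathan and Ma [13] explain how constraints can reduce risk by regularizing a covariance estimate. The mechanism here is different. A constraint vector supplies an almost noiseless measurement of one combination of the factor returns, on every date.

## 3 The optimization problem and two prescriptions

### 3.1 Constrained optimization

Following Markowitz [18], we seek to minimize
$$\mathcal V(w)=w^\top\Sigma w\qquad\text{subject to}\qquad C^\top w=a. \tag{1}$$
The $p\times k$ matrix $C$ and the nonzero vector $a\in\mathbb R^k$ are known. The covariance matrix $\Sigma$ is not. We observe a $p\times n$ matrix $Y$ of returns. A *rule* specifies, for each $p$, a feasible portfolio as a measurable function of $(Y,C,a)$.

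Set
$$Q=C(C^\top C)^{-1/2},\qquad Y_\perp=Y-QQ^\top Y,\qquad \alpha=(C^\top C/p)^{-1/2}a .$$
Both prescriptions use the small matrices
$$\hat A=Y^\top Q/\sqrt p,\qquad \hat G=Y_\perp^\top Y_\perp/p ,$$
and both select one of the feasible portfolios
$$w(y)=Q\alpha/\sqrt p+Y_\perp y/p,\qquad y\in\mathbb R^n. \tag{2}$$
If a step below is undefined, we hold $w(0)$.

### 3.2 Band-corrected JSE

Let $\mathcal D$ be the space of symmetric $n\times n$ matrices $D$ with $D_{tt'}=0$ for $|t-t'|>m$. Write $\sigma_j$ for the $j$th largest singular value. Choose a measurable minimizer
$$\hat\Delta\in\operatorname*{argmin}\Big\{\sigma_{q+1}\big([\hat G-D,\ \hat A]\big):\ D\in\mathcal D,\ \max_{t,t'}|D_{tt'}|\le\operatorname{tr}\hat G\Big\}. \tag{3}$$
The constraints enter this estimate of the noise through $\hat A$.

Let the columns of $U$ be $q$ leading orthonormal eigenvectors of $\hat G-\hat\Delta$. Define
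$$c=(U^\top\hat GU)^{-1}U^\top\hat\Delta U,\qquad H=YU-Y_\perp Uc,\qquad \Sigma^{\rm BAND}=HH^\top/n+\gamma I, \tag{4}$$
where $\gamma=\max(\operatorname{tr}\hat\Delta/n,\,1/p)$. Thus $H$ shrinks the columns of $YU$ toward the constraint subspace, with a matrix $c$ in place of a shrinkage constant. Let $w^{\rm BAND}$ solve (1) with $\Sigma^{\rm BAND}$ in place of $\Sigma$.

To compare this with [9], take $q=1$. Let $\lambda^2$ be the leading eigenvalue of $YY^\top/n$ and $\ell^2$ the average of the next $n-1$. Replace $U$ by the leading right singular vector of $Y$, and $\hat\Delta$ by $(n\ell^2/p)I$. Then $c$ is the JSE shrinkage constant, and the estimator of [9] is
$$\Sigma^{\rm JSE}=(\lambda^2-\ell^2)HH^\top/|H|^2+(n\ell^2/p)I. \tag{5}$$

### 3.3 A sequential hedge

Suppose $k\le q$ and $n\ge 2q-k+m+1$. Let $S_i$ consist of the last $q-k+i$ dates, and let $\mathbb R^{S_i}$ denote the $n$-vectors supported there.

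Start from $\hat{\mathcal N}_0=\{0\}$. For $i=1,\dots,k$, let $\hat{\mathcal N}_i$ be the space of pairs $(y,v)\in\mathbb R^{S_i}\times\mathbb R^k$ satisfying
$$
\begin{aligned}
(\hat Gy+\hat Av)_t&=0 &&\text{for } t=1,\dots,q-i+1,\\
y'^\top\hat Av-y^\top\hat Av'&=0&&\text{for all }(y',v')\in\hat{\mathcal N}_{i-1}.
\end{aligned} \tag{6}
$$
Let $\hat y$ be the unique vector with $(\hat y,\alpha)\in\hat{\mathcal N}_k$, and put $w^{\rm SEQ}=w(\hat y)$.

The first line of (6) asks a portfolio built from late dates to have zero return on early dates. It involves only entries $\hat G_{tt'}$ with $|t-t'|>m$. Each step gains a late date and gives up an early one. The second line replaces the lost equation by one derived from the hedges already found.

## 4 The exact sample size

Throughout, $n,m,q,k$ and $a$ are fixed, with $q,k\ge1$ and $m\ge0$, while $p\to\infty$. We write $|\cdot|$ for the Euclidean or operator norm, and $O_P$ for a bound in probability.

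### 4.1 The factor model and standing assumptions

The columns of $Y$ are
$$r_t=Bf_t+z_t,\qquad t=1,\dots,n,$$
so that $Y=BF^\top+Z$, where $F$ is $n\times q$ and $Z$ is $p\times n$. The matrices $B$ and $C$ are deterministic. As in [9], expected returns are known and have been subtracted.

**Standing Assumptions.**

**A1.** The factor returns $f_t$ have mean zero and a common positive definite covariance matrix $\Sigma_f$. The matrix $F$ does not depend on $p$ and has a Lebesgue density.

**A2.** Each $z_t$ has mean zero, is uncorrelated with $f_t$, and has covariance matrix $\Omega$, with $\sup_p|\Omega|<\infty$. The vectors $z_t$ and $z_{t'}$ are independent when $|t-t'|>m$.

**A3.** The matrix $[B,C]^\top[B,C]/p$ has a positive definite limit, and the limit of $B^\top C/p$ has rank $\rho=\min(k,q)$.

The true covariance matrix is $\Sigma=B\Sigma_fB^\top+\Omega$, an approximate factor model in the sense of Chamberlain and Rothschild [6]. Nothing about dependence across securities is assumed beyond the bound on $\Omega$. For $q=1$, the rank conditions in A3 correspond to the hypothesis in [9] that the limiting angle between the loadings and the constraint subspace lies strictly between $0$ and $\pi/2$.

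### 4.2 A market with common volatility

One model serves both as an example and as the source of our lower bound. Let $\Delta\in\mathcal D$ have independent entries on and above the diagonal. Take the diagonal entries uniform on $[2,3]$, and the other entries in the band uniform on $[-\frac1{2m+2},\frac1{2m+2}]$. Diagonal dominance makes $\Delta$ positive definite.

Given $\Delta$, let the rows of $Z$ be independent $N(0,\Delta)$ vectors. Let $F$ be an independent matrix of independent standard normal variables. We call this the *Gaussian volatility market*. It is stationary and $m$-dependent, and satisfies A1 and A2 with $\Sigma=BB^\top+\frac52I$. For $m=0$, its observations are independent and identically distributed.

**Proposition 1** *Consider the Gaussian volatility market with $q=k=1$, $m=0$, $n\ge2$, and any loadings satisfying A3. On an event of positive probability, the true variance of the portfolio optimized with (5) converges in probability to a positive limit.*

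This is consistent with [9], whose assumptions exclude common volatility.

### 4.3 The threshold

Write
$$\nu=q-\rho,\qquad u=n-q-m-1,\qquad \varphi(x)=x(x+1)/2+\rho x,$$
and define
$$n^*=q+m+1+\min\{x\in\mathbb Z_{\ge0}:\ x\ge\nu\ \text{ or }\ \varphi(x)>(m+1)\nu\}. \tag{7}$$

**Theorem 1** *Fix $a\ne0$ and constraint matrices for which $C^\top C/p$ has a positive definite limit. Allow rules to depend on $q$ and $m$. The following are equivalent.*

1. *$n\ge n^*$.*
2. *Some rule satisfies $\mathcal V(w)=O_P(1/p)$ in every model obeying A1–A3.*
3. *Some rule satisfies $\mathcal V(w)\to0$ in probability in every model obeying A1–A3.*

The order $1/p$ cannot be improved. If $\Omega\succeq\delta^2I$ for a fixed $\delta>0$, every feasible portfolio has variance at least $\delta^2|\alpha|^2/p$. In that case, the ratio of the variance in statement 2 to the true minimum is bounded in probability.

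The next two theorems supply the rules.

**Theorem 2** *Assume A1–A3 and*
$$u\ge0,\quad\text{with either}\quad k\ge q\quad\text{or}\quad \varphi(u)>(m+1)\max(u,\nu). \tag{8}$$
*Then $\mathcal V(w^{\rm BAND})=O_P(1/p)$.*

Condition (8) holds for all sufficiently large $n$. If $m=0$ or $k\ge q$, it is equivalent to $n\ge n^*$.

**Theorem 3** *Assume A1–A3, $k\le q$ and $n\ge2q-k+m+1$, that is, $u\ge\nu$. Then $\mathcal V(w^{\rm SEQ})=O_P(1/p)$.*

### 4.4 Below the threshold

Call $n$ *critical* if $0\le u<\nu$ and $\varphi(u)=(m+1)\nu$. Only $n^*-1$ can be critical.

For the lower bound we draw the loadings at random. Fix a $\rho\times k$ matrix $R$ of rank $\rho$ with $Ra\ne0$, and set
$$B=CR^\top N^\top+\Xi. \tag{9}$$
Here $N$ is $q\times\rho$, and $\Xi$ consists of the first $p$ rows of an infinite array with $q$ columns. Their entries are independent standard normal variables, independent of $(F,\Delta,Z)$.

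**Theorem 4** *Let $n<n^*$. In the Gaussian volatility market with loadings (9), put*
$$\pi=\lim_{\varepsilon\downarrow0}\ \sup_{p}\ \sup_{\text{rules }w}\ \mathbb P\big(\mathcal V(w)\le\varepsilon\big).$$
*Then $\pi<1$. If $n$ is not critical, then $\pi=0$.*

The rules may use the law of $(F,Z)$ and the prior (9). Away from the critical case, the chance of reaching a very small variance is therefore close to zero, however many securities are available.

## 5 Examples

### 5.1 One factor

Take $q=k=1$ and the full investment constraint $\mathbf 1^\top w=1$. Then $n^*=m+2$. With $\bar r_t$ the average of the entries of $r_t$, the sequential hedge is
$$w^{\rm SEQ}=\frac{\mathbf 1}{p}-\frac{\bar r_1}{\langle r_1,\ r_n-\bar r_n\mathbf 1\rangle}\,(r_n-\bar r_n\mathbf 1).$$
It tilts equal weights along the latest cross-section until the return on the first date is zero. Its variance is $O_P(1/p)$ in the market of Proposition 1.

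### 5.2 Ten factors

Table 1 evaluates (7) for $q=10$.

| memory | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k\ge10$ |
|---|---|---|---|---|---|
| $m=0$ | 15 | 14 | 13 | 12 | 11 |
| $m=1$ | 17 | 16 | 15 | 14 | 12 |
| $m=4$ | 24 | 22 | 21 | 19 | 15 |
| $m=20$ | 40 | 39 | 38 | 36 | 31 |

Table 1: The least sufficient number of observations with ten factors.

For one constraint and fixed $m$, we have $n^*=q+\sqrt{2(m+1)q}+O(1)$ as $q\to\infty$. With $q$ constraints the square root disappears. The saving comes from the information in the columns of $C$, and it does not depend on the targets $a$.

### 5.3 Hedging without identification

Lemma 1 below shows that $\hat A$ converges to a matrix $A_\infty=FN_\infty$. Outside the band, $\hat G$ converges to the factor contribution $L_\infty=FM_\infty F^\top$. Shrinkage by (4) estimates the entries of $L_\infty$ inside the band.

Suppose $k<q<m$ and $n=n^*$. Then $n\le 2m+\nu$, so fewer than $\nu$ dates $t$ are at distance greater than $m$ from date $m+1$. Hence there is a nonzero $x\in\mathbb R^q$ with $N_\infty^\top x=0$ and $x^\top M_\infty f_t=0$ for all such $t$.

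Adding multiples of $x$ to $f_{m+1}$ changes $L_\infty$, but preserves $A_\infty$ and every entry of $L_\infty$ outside the band. These limits therefore do not determine the factor contribution. By Theorem 3, they do determine a hedge.

## 6 Conclusion

When specific returns are restricted only by their covariance matrix and their memory, the history needed for diversification depends on the strategy. Formula (7) gives its exact length. One branch of the formula is attained by shrinkage in which the constraints help to estimate the noise. The other is attained by a hedge that never estimates the noise.

Our upper bounds hold in probability for each model. Their constants depend on the realized factor returns and may be large near the threshold, and we have not studied finite-sample performance. The minimization (3) has dimension independent of $p$, but it is not convex. The lower bound uses Gaussian loadings, and we do not claim it for the smaller class of uniformly bounded loadings. The value of $\pi$ at a critical sample size remains open.

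## 7 Appendix: Proofs

### 7.1 Lemmas

Put $B_\perp=B-QQ^\top B$ and
$$N_p=B^\top Q/\sqrt p,\qquad M_p=B_\perp^\top B_\perp/p,\qquad A_p=FN_p,\qquad L_p=FM_pF^\top .$$
By A3 these matrices have limits, which we mark with the subscript $\infty$. The matrix $M_\infty$ is positive definite, $N_\infty$ has rank $\rho$, and $\alpha$ has a nonzero limit $\alpha_\infty$. Let $\Delta_p\in\mathcal D$ agree with $Z^\top Z/p$ inside the band.

**Lemma 1** *Under A1–A3, $\Delta_p=O_P(1)$ and*
$$\hat A=A_p+O_P(p^{-1/2}),\qquad \hat G=L_p+Z^\top Z/p+O_P(p^{-1/2})=L_p+\Delta_p+O_P(p^{-1/2}). \tag{10}$$
*For any random $y=O_P(1)$,*
$$|w(y)|^2=O_P(1/p),\qquad B^\top w(y)=N_p\alpha+M_pF^\top y+O_P(p^{-1/2}). \tag{11}$$
*If also $n\ge q$ and $L_py+A_p\alpha=O_P(p^{-1/2})$, then $\mathcal V(w(y))=O_P(1/p)$.*

*Proof.* For deterministic $x$ we have $E(x^\top z_t)^2\le|\Omega||x|^2$. Thus $Z^\top Q=O_P(1)$ and $Z^\top B_\perp=O_P(\sqrt p)$. Also $E|z_t|^2=O(p)$, and for $|t-t'|>m$, independence gives $E(z_t^\top z_{t'})^2=\operatorname{tr}\Omega^2=O(p)$. Expanding $\hat A$ and $\hat G$ proves (10).

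Next, $|w(y)|^2=(|\alpha|^2+y^\top\hat Gy)/p$, and the remainder in (11) is $B_\perp^\top Zy/p$. For the last assertion, multiply the second formula in (11) by $F$, which almost surely has rank $q$. This gives $B^\top w(y)=O_P(p^{-1/2})$. Finally, $\mathcal V(w)\le|\Sigma_f||B^\top w|^2+|\Omega||w|^2$. □

The remaining lemmas are deterministic. Put $b=m+1$. Dimensions are those of semialgebraic sets, and we use the following standard facts [5, Sections 2.8 and 9.3]. A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber. If the target is a manifold, then outside a closed subset of lower dimension, the fibers have dimension at most $\dim(\text{domain})-\dim(\text{target})$. A negative bound means that the fibers are empty.

**Lemma 2** *The matrices of rank $\tau$ in $\mathcal D$ form a set of dimension at most*
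$$s_n(\tau)=\sum_{i=0}^{\tau-1}\min(b,n-i).$$

*Proof.* We use induction on $n$ and symmetric elimination, with three cases. The assertion is trivial for $\tau=0$.

If the first row vanishes, the bound is $s_{n-1}(\tau)\le s_n(\tau)$.

If $D_{11}\ne0$, then $D$ is determined by its first row and the Schur complement, which is banded and has rank $\tau-1$. The bound is $\min(b,n)+s_{n-1}(\tau-1)=s_n(\tau)$.

Otherwise, let $t\ge2$ be the first index with $D_{1t}\ne0$, and pivot on the invertible block indexed by $\{1,t\}$. These two rows contain
$$\min(b,n)+\min(b-1,n-t)\le\min(b,n)+\min(b,n-1)$$
free entries. Let $x$ and $y$ be rows $1$ and $t$ with the pivot coordinates removed. Since $D_{11}=0$, the Schur update is a combination of $xx^\top$ and $xy^\top+yx^\top$. The support of $x$ lies in $(t,b]$, and that of $y$ lies in $[2,t+b-1]$, so the update stays within the band. Deleting two indices does not widen the band. The complement has rank $\tau-2$ and contributes at most $s_{n-2}(\tau-2)$. The total is at most $s_n(\tau)$. □

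For the rest of this subsection assume $u\ge-1$, and put $d=n-q=b+u$. To matrices $F\in\mathbb R^{n\times q}$ and $N\in\mathbb R^{q\times\rho}$ of full column rank, associate
$$L=FF^\top,\qquad A=FN,\qquad W=\ker L,\qquad E=\{y:Ly\in\operatorname{col}A\}.$$
The *flag* $W\subset E$ has dimensions $d$ and $d+\rho$. Such flags form a manifold of dimension $dq+\rho\nu$.

Let $\mathcal B$ be the space of bilinear forms on $W\times E$ that are symmetric on $W\times W$, and define
$$\Lambda:\mathcal D\to\mathcal B,\qquad \Lambda(D)(x,y)=x^\top Dy .$$
We have $\dim\mathcal B=\varphi(d)$ and $\dim\mathcal D=s_n(n)=bn-b(b-1)/2$. Substituting $d=b+u$ gives
$$\chi:=\dim\mathcal B-\dim\mathcal D=\varphi(u)-b\nu. \tag{12}$$

The *type* of $D\in\mathcal D$ relative to $W$ is $(\tau,e)$, where $\tau=\operatorname{rank}D$ and $e=\dim DW$. We write $j=d-e=\dim(W\cap\ker D)$. Always $\tau\le n-j$, with equality exactly when $\ker D\subset W$. Call a type *admissible* if also $e\le\nu$ and $2e\le\tau$, and put
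$$g(\tau,e)=j(\tau-e)+\varphi(e)-s_n(\tau).$$

**Lemma 3** *For an admissible type,*
$$g(\tau,e)\ge\chi+(n-j-\tau)\qquad\text{if } j<b, \tag{13}$$
$$g(\tau,e)\ge e\Big(\frac{u+1}2+\rho-b\Big)\ge\min\{0,\ \chi+b(\nu-u)\}\qquad\text{if } j\ge b. \tag{14}$$

*Proof.* Suppose $j<b$. For $\tau<n-j$,
$$g(\tau,e)-g(\tau+1,e)=\min(b,n-\tau)-j\ge1 .$$
Moreover $s_n(n-j)=s_n(n)-j(j+1)/2$, which gives $g(n-j,e)=\chi+j(\nu-e)\ge\chi$. This proves (13).

Suppose $j\ge b$, so that $0\le e\le u$. Using $s_n(\tau)\le b\tau$ and then $\tau\ge2e$,
$$g\ge(j-b)\tau-je+\varphi(e)\ge e\Big(u+\rho-b-\frac{e-1}2\Big)\ge e\Big(\frac{u+1}2+\rho-b\Big).$$
The last expression is linear in $e$. It equals $0$ at $e=0$, and $\varphi(u)-bu=\chi+b(\nu-u)$ at $e=u$. □

**Lemma 4** *The following hold for all $(F,N)$ outside a closed null set.*

(a) *Under (8), $\Lambda$ is injective, and the only $D\in\mathcal D$ with $\operatorname{rank}[L-D,A]\le q$ is $D=0$.*

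(b) *If $u<\nu$ and $\chi\le0$, then $\Lambda$ is onto. If in addition $\chi<0$, some $D\in\ker\Lambda$ satisfies $\ker D\subset W$.*

*In case (b), the flags for which $\Lambda$ is onto form an open set of full measure.*

*Proof. Step 1: the kernel of $\Lambda$.* Suppose $\Lambda(D)=0$. Then $DW\subset E^\perp$, so $e\le\nu$. The image of $W$ in $\mathbb R^n/\ker D$ is totally isotropic for a nondegenerate form, so $2e\le\tau$. The type is therefore admissible.

Fix $D$ of rank $\tau$. A subspace $W$ giving type $(\tau,e)$ is specified by a $j$-plane $K\subset\ker D$, an $e$-plane in $\mathbb R^n/\ker D$, and a linear map from that plane to $\ker D/K$. These choices have total dimension
$$j(n-\tau-j)+e(\tau-e)+e(n-\tau-j)=dq-j(\tau-e). \tag{15}$$
Requiring the $e$-plane to be isotropic removes $e(e+1)/2$ dimensions. The subspaces $E$ with $W\subset E\subset(DW)^\perp$ contribute $\rho(\nu-e)$. By Lemma 2, the triples $(D,W,E)$ of this type with $\Lambda(D)=0$ form a set of dimension at most $dq+\rho\nu-g(\tau,e)$.

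Consequently, outside a closed lower dimensional set of flags,
$$\dim\{D\in\ker\Lambda\text{ of type }(\tau,e)\}\le-g(\tau,e). \tag{16}$$
The map $(F,N)\mapsto(W,E)$ is a submersion, because it is equivariant for an action of $GL_n$ that is transitive on flags. So (16) holds outside a closed null set of pairs $(F,N)$.

*Step 2: part (b).* Lemma 3 gives $g\ge\chi$ for every admissible type. Hence $\dim\ker\Lambda\le-\chi$, and (12) shows that $\Lambda$ is onto and that $\dim\ker\Lambda=-\chi$. Surjectivity is an open condition. If $\chi<0$, Lemma 3 gives $g>\chi$ unless $\tau=n-j$. Finitely many sets of smaller dimension cannot cover $\ker\Lambda$, so some element has $\tau=n-j$.

*Step 3: injectivity.* Assume (8). If $\nu=0$, every admissible type has $e=0$ and $j=d\ge b$, so $g\ge0$. If $\nu>0$, then $\chi>0$ and $(u+1)/2+\rho>b$. In both cases, every admissible type satisfies
$$g\ge0,\qquad\text{and}\qquad g>0\ \text{ if } e\ge1. \tag{17}$$
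A nonzero element of $\ker\Lambda$ and its nonzero multiples have the same type. Thus (16) forces $\ker\Lambda=0$.

*Step 4: global uniqueness.* Suppose $D\ne0$ and $\operatorname{rank}[L-D,A]\le q$. If $e=0$, then $D\in\ker\Lambda$, which Step 3 excludes. So let $e\ge1$.

The left null space of $[L-D,A]$ has dimension at least $d$ and contains $K=W\cap\ker D$. Choose a $d$-plane $W'$ in it that contains $K$. Then $L=D$ on $W'$, so $W\cap W'=K$ and $W'\subset(DW)^\perp$.

We check that the type is admissible. The space $W+W'$ has dimension $d+e$ and is orthogonal to $\operatorname{col}A$, which gives $e\le\nu$. Next, suppose $D(x+x')=0$ with $x\in W$ and $x'\in W'$. Then $0=x'^\top D(x+x')=x'^\top Lx'$, so $x'\in K$ and hence $x\in K$. Thus $D$ has rank $2e$ on $W+W'$, and $2e\le\tau$.

Now count the tuples $(D,W,W',L,A)$ of a given type.

- The matrix $D$ contributes at most $s_n(\tau)$, and $W$ contributes (15).
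- The plane $W'$, lying between $K$ and $(DW)^\perp$, contributes $e(q-e)$.
- The symmetric matrix $L$ is prescribed on $W+W'$, so it contributes at most $(q-e)(q-e+1)/2$.
- The matrix $A$ contributes at most $\rho(q-e)$.

The total is
$$dq+q(q+1)/2+\rho q-g(\tau,e).$$
The fibers of $(F,N)\mapsto(L,A)$ are orbits of the orthogonal group, of dimension $q(q-1)/2$. The exceptional pairs $(F,N)$ therefore form a set of dimension at most $nq+\rho q-g(\tau,e)$. By (17), its closure is null. □

**Lemma 5** *Let $T=[L,A]$ satisfy both conclusions of Lemma 4(a), where $A$ may be replaced by any matrix with the same column space. For each $K_0>0$ there is an $\eta>0$ such that*
$$\sigma_{q+1}(T'+[D,0])\ge\eta|D|$$
*whenever $\operatorname{rank}T'\le q$, $|T'-T|\le\eta$, $D\in\mathcal D$ and $|D|\le K_0$.*

*Proof.* Otherwise there are matrices $T_i\to T$ and $T_i'$, all of rank at most $q$, and a bounded sequence of nonzero $D_i\in\mathcal D$, such that
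$$|T_i+[D_i,0]-T_i'|=o(|D_i|).$$
Global uniqueness implies that every limit point of $D_i$ is zero. Hence $T_i'\to T$, and eventually both $T_i$ and $T_i'$ have rank exactly $q$.

Multiply on the left by the orthogonal projection onto the left null space of $T_i$, and on the right by the projection onto the right null space of $T_i'$. This removes $T_i$ and $T_i'$. The projections converge to those of $T$. Thus any limit point $D$ of $D_i/|D_i|$ satisfies $x^\top Dy=0$ for $x\in W$ and $y\in E$. This contradicts the injectivity of $\Lambda$. □

For the lower bound, let $\theta=(F,N,\Delta)$ with $\Delta\in\mathcal D$, and define
$$\Phi(\theta)=(FF^\top+\Delta,\ FN).$$

**Lemma 6** *If $\Lambda$ is onto, then $\Phi$ is a submersion at $\theta$. For every $D\in\ker\Lambda$, some vector in $\ker d\Phi$ moves $L$ with velocity $D$.*

*Proof.* For $y\in E$, define $v(y)$ by $Ly+Av(y)=0$, or equivalently $F^\top y+Nv(y)=0$. For symmetric $\dot L$ and arbitrary $\dot A$, put
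$$\Psi(\dot L,\dot A)(x,y)=x^\top\big(\dot Ly+\dot Av(y)\big).$$
This is a linear map onto $\mathcal B$, and $\Psi(D,0)=\Lambda(D)$.

Substituting $\dot L=\dot FF^\top+F\dot F^\top$ and $\dot A=\dot FN+F\dot N$ shows that the differential of $(F,N)\mapsto(L,A)$ takes values in $\ker\Psi$. The kernel of that differential consists of the pairs $(FX,-XN)$ with $X$ skew-symmetric. Its image therefore has dimension $dq+q(q+1)/2+\rho q$, which equals $\dim\ker\Psi$. So its image is $\ker\Psi$.

It follows that the image of $d\Phi$ is $\ker\Psi+(\mathcal D\times\{0\})$, which is the whole space when $\Lambda$ is onto. For the second assertion, take $(\dot L,\dot A,\dot\Delta)=(D,0,-D)$. □

**Lemma 7** *Let $n$ be critical and put $\kappa=\max(d-\nu,0)$. There are pairs $(F_1,N_1)$ and $(F_2,N_2)$ of full column rank such that $A_1=A_2$, the matrix $L_1-L_2$ lies in $\mathcal D$ and has rank $n-\kappa$, and $\Lambda$ is onto at both pairs.*

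*Proof.* Since $u<\nu$, we have $\kappa\le m$. Put $n'=n-\kappa$ and $d'=d-\kappa\le\nu$, so that $n'\ge2d'+\rho$. Call a flag *regular* if $\Lambda$ is onto.

Represent flags by basis matrices, and apply Lemma 4(b) and Fubini's theorem to the first $\kappa$ columns. We obtain a $\kappa$-plane $K\subset\mathbb R^n$ with two properties. All maximal minors of a basis matrix of $K$ are nonzero, and regular flags are dense among the flags with $W\supset K$.

For $i\le n'$, the first property gives a vector in $K^\perp$ with support exactly $\{i,\dots,i+\kappa\}$. These vectors are the columns of an $n\times n'$ matrix $X$ of rank $n'$, with $\ker X^\top=K$. If $\kappa=0$, take $X=I$. By the second property, the flags of dimensions $(d',d'+\rho)$ in $\mathbb R^{n'}$ whose preimages under $X^\top$ are regular form a dense open set $\mathcal O$.

Let $J=\operatorname{diag}(-I_{d'},I_{n'-d'})$, and consider the group of matrices $P$ with $P^\top JP=J$. Split $P$ into column blocks $P_1,P_2,P_3,P_4$ of widths $d',d',\rho,n'-2d'-\rho$. For $i=1,2$, the map
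$$P\longmapsto\big(\operatorname{col}P_i\subset\operatorname{col}[P_i,P_3]\big)$$
is an orbit map. The orbit is open, by Gram-Schmidt orthogonalization for $J$, because $J$ is nondegenerate on both subspaces. So each map is open, and the two preimages of $\mathcal O$ are dense and open. Choose $P$ in their intersection.

Set
$$L_1=XJP\operatorname{diag}(0_{d'},I_{d'},2I)P^\top JX^\top,\qquad L_2=XJP\operatorname{diag}(I_{d'},0_{d'},I)P^\top JX^\top,\qquad A=XJP_3 .$$
Each $L_i$ is positive semidefinite of rank $q$, and its range contains $\operatorname{col}A$. We may therefore write $L_i=F_iF_i^\top$ and $A=F_iN_i$. The flag of $(F_i,N_i)$ is the preimage under $X^\top$ of $\operatorname{col}P_i\subset\operatorname{col}[P_i,P_3]$, so it is regular.

Finally, $PJP^\top=J$ gives $L_1-L_2=XJX^\top$. This matrix has rank $n'$, and its entries vanish at distance greater than $\kappa\le m$ from the diagonal. □

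### 7.2 Proof of Theorem 2

By Fubini's theorem, there is an $N_0$ of rank $\rho$ such that Lemma 4(a) holds at $(F,N_0)$ for almost every $F$. Choose an orthogonal matrix $O$ with $\operatorname{col}(O^\top M_\infty^{-1/2}N_\infty)=\operatorname{col}N_0$. Then $\tilde F=FM_\infty^{1/2}O$ has a density, $L_\infty=\tilde F\tilde F^\top$, and $\operatorname{col}A_\infty=\operatorname{col}(\tilde FN_0)$. Thus Lemma 5 applies almost surely to $[L_\infty,A_\infty]$.

The entries of $\Delta_p$ are bounded by its trace, and $\operatorname{tr}L_\infty>0$. By (10), $\Delta_p$ is feasible in (3) with probability tending to one, and its objective value is $O_P(p^{-1/2})$. Another use of (10) gives
$$\sigma_{q+1}\big([L_p,A_p]+[\Delta_p-\hat\Delta,0]\big)=O_P(p^{-1/2}).$$
Since $\Delta_p-\hat\Delta=O_P(1)$, Lemma 5 yields $\hat\Delta-\Delta_p=O_P(p^{-1/2})$. Therefore
$$\hat L:=\hat G-\hat\Delta=L_p+O_P(p^{-1/2}).$$
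In particular, $UU^\top$ converges in probability to the projection onto $\operatorname{col}F$, and $(U^\top\hat LU)^{-1}=O_P(1)$. Since $Z^\top Z\succeq0$, (10) also shows that $U^\top\hat GU$ is invertible with probability tending to one.

The columns of $H$ lie in $\operatorname{col}[C,Y_\perp U]$. A component of $w$ orthogonal to that space only increases the estimated variance. Hence $w^{\rm BAND}=w(U\hat x)$ for some $\hat x\in\mathbb R^q$. From (4),
$$H^\top w(Ux)=U^\top\hat A\alpha+U^\top\hat LUx. \tag{18}$$
The right side vanishes at some $x_0=O_P(1)$. Comparison with $w(Ux_0)$ gives
$$|H^\top w^{\rm BAND}|^2\le n\gamma|w(Ux_0)|^2=O_P(1/p).$$
By (18), $\hat x=O_P(1)$ and $U^\top(A_p\alpha+L_pU\hat x)=O_P(p^{-1/2})$. The vector in parentheses lies in $\operatorname{col}F$, on which $U^\top$ is asymptotically an isometry. Lemma 1 completes the proof. □

### 7.3 Proof of Proposition 1

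Here $F\in\mathbb R^n$, and $N_\infty\ne0$ and $M_\infty>0$ are scalars. The conditional law of large numbers gives $Z^\top Z/p\to\Delta$. Thus, in probability,
$$Y^\top Y/p\to(M_\infty+N_\infty^2)FF^\top+\Delta .$$
Let $U_\infty$ be a leading unit eigenvector of the limit, and $\bar\delta$ the average of its other eigenvalues. Put $\zeta=U_\infty^\top\Delta U_\infty-\bar\delta$.

Consider the event that the leading eigenvalue is simple, $U_\infty^\top F\ne0$ and $\zeta>0$. These are open conditions on $(F,\Delta)$. They hold when $F$ is the first coordinate vector and $\Delta_{11}$ exceeds the other diagonal entries. So the event has positive probability.

On this event, the coefficient of $HH^\top$ in (5) has a positive limit. Identity (18) holds with $\hat\Delta=(n\ell^2/p)I$, and $U^\top\hat LU\to M_\infty(U_\infty^\top F)^2+\zeta>0$. The comparison following (18) shows that the optimized portfolio is $w=w(U\hat x)$, where, after aligning the sign of $U$,
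$$\hat x\to-\frac{N_\infty\alpha_\infty\,U_\infty^\top F}{M_\infty(U_\infty^\top F)^2+\zeta}.$$
By (11), $|w|\to0$ and
$$B^\top w\to\frac{N_\infty\alpha_\infty\,\zeta}{M_\infty(U_\infty^\top F)^2+\zeta}\ne0 .$$
The true variance converges to the square of this number. □

### 7.4 Proof of Theorem 3

Here $\rho=k$. Define
$$\Gamma(y,v)=M_\infty F^\top y+N_\infty v,\qquad \mathcal N_i=\{(y,v)\in\mathbb R^{S_i}\times\mathbb R^k:\Gamma(y,v)=0\}.$$
By A1, two facts hold almost surely. The vectors $M_\infty f_t$ for $t\in S_0$, together with the columns of $N_\infty$, form a basis of $\mathbb R^q$. The vectors $f_t$ for $t\in S_k$ also form a basis.

Hence $\Gamma$ maps each $\mathbb R^{S_i}\times\mathbb R^k$ onto $\mathbb R^q$, and $\dim\mathcal N_i=i$. The space $\mathcal N_k$ is the graph of a linear map $v\mapsto y$. Since $N_\infty$ is injective, so is the map $(y,v)\mapsto F^\top y$ on each $\mathcal N_i$.

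The $(i-1)$-dimensional space $\{F^\top y':(y',v')\in\mathcal N_{i-1}\}$ depends only on the factor returns at dates in $S_{i-1}$. Those dates are disjoint from $1,\dots,q-i+1$. By Fubini's theorem, this space and $f_1,\dots,f_{q-i+1}$ almost surely span $\mathbb R^q$.

Run (6) with $(L_\infty,A_\infty)$ in place of $(\hat G,\hat A)$, and suppose step $i-1$ produced $\mathcal N_{i-1}$. Since $L_\infty y'+A_\infty v'=0$ on that space, the equations at step $i$ read
$$f_t^\top\Gamma(y,v)=0\quad(t\le q-i+1),\qquad (F^\top y')^\top\Gamma(y,v)=0 .$$
Letting $(y',v')$ run through a basis, we have $q$ independent equations whose solution space is $\mathcal N_i$.

The kernel of a matrix of full row rank depends smoothly on the matrix, and being a graph over $v$ is an open condition. So the output $y$ is a smooth function of the inputs near their limits. The inputs are $\alpha$, $\hat A$, and entries $\hat G_{tt'}$ with
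$$t'-t\ge(n-\nu-i+1)-(q-i+1)=n-\nu-q>m .$$

The rank conditions persist when $(M_\infty,N_\infty)$ is replaced by $(M_p,N_p)$ for large $p$. The output $y_p$ at the inputs $(L_p,A_p,\alpha)$ therefore satisfies $L_py_p+A_p\alpha=0$ exactly. By (10) and smoothness, $\hat y=y_p+O_P(p^{-1/2})$. Apply Lemma 1. □

### 7.5 Proof of Theorem 4

A rule may ignore observations, so the result for $n=q+m$ implies it for all smaller $n$. We may thus assume $-1\le u<\nu$. Then $\chi=0$ if $n$ is critical, and $\chi<0$ otherwise.

Put $v_0=Ra$. Say that $y\in\mathbb R^n$ *hedges* $\theta=(F,N,\Delta)$ if $F^\top y+Nv_0=0$. When $F$ and $N$ have full column rank, this is equivalent to $Ly=-Av_0$, and $Av_0\neq0$. In particular, a hedge never lies in $W$.

*Step 1: reduction of an arbitrary rule to a vector in $\mathbb R^n$.* Write $\Phi(\theta)=(G,A)$. Given $\theta$, the rows of
$$\tilde Y=Y-CR^\top A^\top=\Xi F^\top+Z$$
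are independent $N(0,G)$ vectors. Thus $Y$ and $\theta$ are conditionally independent given $\Phi$.

Given $(Y,\theta)$, the matrix $\Xi$ has mean $\tilde YG^{-1}F$. Its rows are independent, with covariance $I-F^\top G^{-1}F\preceq I$. For any rule $w$, therefore,
$$B^\top w=Nv_0+F^\top y+\xi,\qquad y=G^{-1}\tilde Y^\top w,\qquad E\big[|\xi|^2\mid Y,\theta\big]\le q|w|^2 .$$
The vector $y$ is a function of $(Y,\Phi)$.

If $\mathcal V(w)\le\varepsilon^2$, then $|B^\top w|\le\varepsilon$ and $|w|\le\varepsilon$. With $\varepsilon'=\varepsilon+\sqrt\varepsilon$, Chebyshev's inequality gives
$$\mathbb P(\mathcal V(w)\le\varepsilon^2)\le\mathbb P(|F^\top y+Nv_0|\le\varepsilon')+q\varepsilon .$$

Given $(Y,\Phi)$, draw independent copies $\theta_1,\dots,\theta_{n+1}$ from the conditional law of $\theta$ given $\Phi$. By Jensen's inequality,
$$\mathbb P(|F^\top y+Nv_0|\le\varepsilon')^{n+1}\le\mathbb P\Big(\inf_{x\in\mathbb R^n}\max_i|F_i^\top x+N_iv_0|\le\varepsilon'\Big).$$
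The right side depends on neither $p$ nor the rule. A finite linear system with arbitrarily small residuals has a solution. Letting $\varepsilon\downarrow0$, we obtain
$$\pi^{n+1}\le\mathbb P(\theta_1,\dots,\theta_{n+1}\text{ have a common hedge}). \tag{19}$$

*Step 2: the case $\chi<0$.* By Lemmas 4(b) and 6, $\Phi$ is a submersion on an open set of full measure, and we restrict to that set. Since $\theta$ has a density, the coarea formula [17] shows that its conditional law is absolutely continuous on almost every fiber.

Fix such a fiber and any $y\in\mathbb R^n$. Suppose $y$ hedges a point $\theta$ of the fiber. Take $D\in\ker\Lambda$ with $\ker D\subset W$. Since $y\notin W$, we have $Dy\ne0$. By Lemma 6, the function $Ly+Av_0$ has nonzero derivative along the fiber at $\theta$. Its zero set is thus locally contained in a hypersurface, and has conditional probability zero.

The common hedges of $\theta_1,\dots,\theta_i$ form an affine subspace of $\mathbb R^n$. If it is nonempty, its point of least norm almost surely fails to hedge $\theta_{i+1}$. Each new copy therefore lowers the dimension or empties the set. After $n+1$ copies it is empty, and (19) gives $\pi=0$.

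*Step 3: the critical case.* Take the two pairs of Lemma 7, and multiply $F_1$ and $F_2$ by the same small positive constant. We can then choose $\Delta_1,\Delta_2$ in the interior of the support of $\Delta$ with $L_1+\Delta_1=L_2+\Delta_2$. This gives two points with the same image under $\Phi$. At each, $\Phi$ is a submersion and the prior density is positive.

Choose neighborhoods $\mathcal U_1,\mathcal U_2$ of these points on which $F$ and $N$ have full column rank. Make them small enough that $\operatorname{rank}(L-L')\ge n-\kappa$ for all $\theta\in\mathcal U_1$ and $\theta'\in\mathcal U_2$. By the local form of a submersion, the image under $\Phi$ of the prior restricted to either neighborhood has a positive density near the common image point. Hence, with positive probability, the first copy lies in $\mathcal U_1$ and the second in $\mathcal U_2$.

Two such copies have the same $A$. Their kernels $W$ and $W'$ both lie in $(\operatorname{col}A)^\perp$, so
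$$\dim(W\cap W')\ge\max\{2d-(n-\rho),\,0\}=\kappa .$$
It follows that $\ker(L-L')=W\cap W'$. A common hedge would lie in this kernel, and hence in $W$, which is impossible. The right side of (19) is therefore less than one. □

### 7.6 Proof of Theorem 1

Suppose $n\ge n^*$. If $k\ge q$, Theorem 2 applies. If $k<q$ and $u\ge\nu$, Theorem 3 applies. Otherwise $0\le u<\nu$ and $\varphi(u)>(m+1)\nu$, so Theorem 2 applies again. Thus statement 1 implies statement 2, which implies statement 3.

Suppose $n<n^*$, and draw loadings by (9). The strong law gives $\Xi^\top\Xi/p\to I$ almost surely. The entries of $\Xi^\top C/p$ are centered Gaussian variables of variance $O(1/p)$, so they tend to zero almost surely by the Borel-Cantelli lemma. Also $NR$ has rank $\rho$ almost surely. Hence almost every realized sequence of loadings satisfies A3.

A rule as in statement 3 would have vanishing variance in the Gaussian volatility market for each such sequence. By dominated convergence, $\mathbb P(\mathcal V(w)\le\varepsilon)\to1$ under (9), for every $\varepsilon>0$. This gives $\pi=1$, contrary to Theorem 4. □

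## References

1. Anderson, T.W., Rubin, H.: Statistical inference in factor analysis. In: Proc. Third Berkeley Symp. Math. Stat. Prob., vol. 5, pp. 111–150 (1956)
2. Bai, J.: Inferential theory for factor models of large dimensions. Econometrica **71**, 135–171 (2003)
3. Bekker, P.A., ten Berge, J.M.F.: Generic global identification in factor analysis. Linear Algebra and its Applications **264**, 255–263 (1997)
4. Bernstein, A., Goldberg, L.R., Gunther, N., Kercheval, A.N., Lan, T., Lin, Y., Yao, D.: Principal component error in high-dimensional factor models. arXiv:2609.20550 (2026)
5. Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)
6. Chamberlain, G., Rothschild, M.: Arbitrage, factor structure, and mean-variance analysis on large asset markets. Econometrica **51**, 1281–1304 (1983)
7. Fan, J., Liao, Y., Wang, W.: Projected principal component analysis in factor models. The Annals of Statistics **44**, 219–254 (2016)
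8. Fortin, A.P., Gagliardini, P., Scaillet, O.: Latent factor analysis in short panels. arXiv:2306.14004 (2023)
9. Goldberg, L.R., Gurdogan, H., Kercheval, A.: Portfolio optimization via strategy-specific eigenvector shrinkage. Manuscript, version of April 21, 2024
10. Goldberg, L.R., Papanicolaou, A., Shkolnik, A.: The dispersion bias. SIAM Journal on Financial Mathematics **13**, 521–550 (2022)
11. Gurdogan, H., Shkolnik, A.: The quadratic optimization bias of large covariance matrices. arXiv:2410.03053 (2024)
12. Herskovic, B., Kelly, B., Lustig, H., Van Nieuwerburgh, S.: The common factor in idiosyncratic volatility: Quantitative asset pricing implications. Journal of Financial Economics **119**, 249–283 (2016)
13. Jagannathan, R., Ma, T.: Risk reduction in large portfolios: Why imposing the wrong constraints helps. The Journal of Finance **58**, 1651–1683 (2003)
14. Jegadeesh, N., Noh, J., Pukthuanthong, K., Roll, R., Wang, J.: Empirical tests of asset pricing models with individual assets: Resolving the errors-in-variables bias in risk premium estimation. Journal of Financial Economics **133**, 273–298 (2019)
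15. Jones, C.S.: Extracting factors from heteroskedastic asset returns. Journal of Financial Economics **62**, 293–325 (2001)
16. Ledermann, W.: On the rank of the reduced correlational matrix in multiple-factor analysis. Psychometrika **2**, 85–93 (1937)
17. Federer, H.: Geometric Measure Theory. Springer (1969)
18. Markowitz, H.: Portfolio selection. The Journal of Finance **7**, 77–91 (1952)
19. Pesaran, M.H.: Estimation and inference in large heterogeneous panels with a multifactor error structure. Econometrica **74**, 967–1012 (2006)
20. Roll, R.: A simple implicit measure of the effective bid-ask spread in an efficient market. The Journal of Finance **39**, 1127–1139 (1984)
21. Ross, S.: The arbitrage theory of capital asset pricing. Journal of Economic Theory **13**, 341–360 (1976)
22. Seong, G., Hong, S., Jung, S.: Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315 (2026)
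23. Shapiro, A.: Identifiability of factor analysis: Some results and open problems. Linear Algebra and its Applications **70**, 1–7 (1985)
24. Shkolnik, A.: James-Stein estimation of the first principal component. Stat **11** (2022)
25. Shkolnik, A., Kercheval, A., Gurdogan, H., Goldberg, L.R., Bar, H.: Portfolio selection revisited. Annals of Operations Research (2025)
26. Sturma, N., Kranzlmüller, M., Portakal, I., Drton, M.: Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986 (2025)
27. Wilson, E.B., Worcester, J.: The resolution of six tests into three general factors. Proceedings of the National Academy of Sciences **25**, 73–77 (1939)
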